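# On the optimal viewpoints for AX = XB

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a hand-eye calibration depends on the viewpoints from which the pattern is seen, and these are usually chosen by rules of thumb or numerical search. In this paper, we find the optimal viewpoints in closed form, in two settings.

In the first, the robot is exact and the Gaussian pose noise is viewpoint-independent and symmetric about the optical axis. We minimize the first-order covariance of $X$ under bounds on the tilt, roll and position of the pattern. Only frontal and maximally tilted views are needed. Below a sharp threshold on the noise anisotropy, one design minimizes the trace, the determinant and the largest eigenvalue at once.

In the second, nothing is linearized and the errors are merely bounded. The pattern is kept centered, the roll is free, and the viewing directions form a compact connected set whose smallest enclosing cone has half-angle $\alpha<90^\circ$. If each measured orientation is wrong by at most $\varepsilon<\alpha$, the smallest rotation error that any procedure can guarantee is exactly $\arcsin(\sin\varepsilon/\sin\alpha)$.

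## I. Introduction

In hand-eye calibration, a robot carries a camera to several viewpoints of a fixed pattern. Any two viewpoints give an equation $AX=XB$ for the unknown transformation $X$ between the hand and the camera. Nguyen and Pham [1] computed the first-order covariance of $X$ for given measurements. They closed by asking how many viewpoints should be taken and how they should be distributed.

In this paper, we answer these questions by finding the smallest achievable uncertainty of $X$, together with viewpoints that achieve it.

### Motivations

A covariance formula evaluates a calibration that has already been planned. A user needs two further things.

- **A benchmark.** Without a lower bound over all viewpoints, one cannot tell whether a poor result calls for better viewpoints, more viewpoints, or a better camera.
- **A guarantee.** The manufacturing tasks discussed in [1] have hard tolerances. Systematic errors do not average out, so such tasks need a bound that holds for every error sequence of a given size.

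Both questions are shaped by visibility, since a pattern can only be detected within a limited range of tilts.

### Related works

Tsai and Lenz [2] derived guidelines from a sensitivity analysis, such as using large rotations about well-separated axes, and generated viewpoints along a star polygon. The selection methods of [3], [4] build on these guidelines. Yang *et al.* [5] choose each new viewpoint by its predicted information gain. Recent works improve the estimator for given data [6], [7], or decide when given motions determine the calibration [8]. To our knowledge, none of them identifies a globally optimal set of viewpoints.

In kinematic calibration, observability indices have been related to design criteria [9], and explicit optimal designs are known for planar arms [10].

Several of our tools are classical. Averaging a design over a symmetry group goes back to Kiefer; see [11], [12]. Dual descriptions of optimal designs by enclosing bodies appear in [13]. Lower bounds by indistinguishable hypotheses are standard in optimal recovery [14]. The rotation estimator of Section III-D is a weighted form of that of Dornaika and Horaud [15]. What is new about it here is the sharp error bound and its exact optimality.

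### Contribution and organization of the paper

We prove four results.

1. For an exact robot and viewpoint-independent noise symmetric about the optical axis, we minimize the first-order covariance under tilt, roll and position bounds (Theorem 1).
2. With free roll, a fixed working distance and noise anisotropy below the threshold, an explicit star of $k$ viewpoints is exactly optimal for every $k\ge4$ (Theorem 2).
3. With a centered pattern and free roll, arbitrary viewpoint-independent covariances and arbitrary sets of visible normals are allowed. Seven normals then suffice. If rotation and translation noises are independent, the smallest determinant of either covariance is given by an enclosing ellipsoid (Theorem 3).
4. In the bounded-error setting of the abstract, we find the exact best guarantee over all adaptive choices of viewpoints and all estimators (Theorem 4).

Section II states the problem, Section III derives the results, and Section IV evaluates them on examples. Section V discusses their limits. The appendices treat adaptive selection under random noise and a simple 2D camera.

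## II. Background

### A. Formulation of the viewpoint selection problem

At viewpoint $i$, let $T_i$ be the pose of the hand in the base frame, and $C_i=(R_i,p_i)$ the pose of the pattern in the camera frame. Then
$$T_i\,X\,C_i=Y, \tag{1}$$
where $Y$ is the unknown pose of the pattern in the base frame. Eliminating $Y$ between two viewpoints gives $AX=XB$. We keep (1), because pairs that share a viewpoint have correlated errors.

Let $e_3$ be the optical axis, and let $Z(\cdot)$ and $P(\cdot)$ denote rotations about $e_3$ and $e_2$. The normal of the pattern is $n=Re_3$, and $R=I$ is a frontal view. Write
$$R=Z(\phi)P(\theta)Z(\psi-\phi),\qquad \delta=p-p_0 .$$
Here $\theta\ge0$ is the *tilt*, $\psi\in[-\pi,\pi]$ is the *roll*, and $p_0$ is the center of the working volume. A viewpoint is *admissible* if
$$\theta\le\alpha,\qquad |\psi|\le\gamma,\qquad \delta_1^2+\delta_2^2\le r^2,\qquad |\delta_3|\le h. \tag{2}$$
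Throughout, $0<\alpha<\pi/2$ and $c:=\cos\alpha$. We say that the roll is *free* if $\gamma=\pi$, and that the pattern is *centered* if $r=h=0$.

### B. Noise model and covariance of X

As in the real experiments of [1], the robot is exact and the pattern pose has the same noise law at every viewpoint. The measured rotation is $\exp([\xi])R$, where $[\xi]$ is the cross-product matrix, and the position noise is additive. All noises are independent centered Gaussians, with positive definite covariances $\Sigma_R$ and $\Sigma_t$.

Describe a perturbation of $X^{-1}$ by a small rotation $\omega$ about $p_0$ and a small translation $v$, both in the camera frame. Describe a perturbation of $Y$ by a rotation $\eta$ and a translation $u$ in the pattern frame. At first order, the rotation and position of $C=X^{-1}T^{-1}Y$ change by $\omega+R\eta$ and $v+\omega\times\delta+Ru$.

Put $x=(\omega,v)$, $y=(\eta,u)$ and $|z|_K^2=z^\top Kz$. One viewpoint contributes the quadratic form
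$$q_C(x,y)=|\omega+R\eta|^2_{\Sigma_R^{-1}}+|v+\omega\times\delta+Ru|^2_{\Sigma_t^{-1}} . \tag{3}$$

A *design* is a probability measure $\mu$ on the admissible viewpoints. A list of $k$ viewpoints is the design giving each of them weight $1/k$. Writing $\mathbb E$ for the average under $\mu$, define
$$x^\top J(\mu)\,x=\min_y\ \mathbb E\,q_C(x,y). \tag{4}$$

This is the Schur complement produced by backward propagation, so the first-order covariance of $X$ is $J(\mu)^{-1}/k$. By the Gauss–Markov theorem, no way of forming and weighting pairs $(A,B)$ gives a smaller one. Since (4) is a minimum of linear functions of $\mu$, the matrix $J$ is concave in $\mu$.

### C. Optimality criteria

Let $g$ be an orthogonal matrix with $ge_3=\pm e_3$. It acts on viewpoints by $(R,\delta)\mapsto(gRg^\top,g\delta)$, which preserves (2). It acts on $v,u$ by $g$, and on $\omega,\eta$ by $\det(g)\,g$.

A *criterion* is a function $\Phi(J)$ that is convex, nonincreasing in the semidefinite order, and invariant under this action. For a weight matrix $W=\mathrm{diag}(w_1,w_1,w_2,w_3,w_3,w_4)\succeq0$, examples are
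$$\mathrm{tr}(WJ^{-1}),\qquad \lambda_{\max}(W^{1/2}J^{-1}W^{1/2}),\qquad -\log\det J .$$
At singular $J$, these are defined as limits along $J+tI$, $t\downarrow0$. A design that is optimal for every criterion needs no choice of weight between rotation and translation.

## III. Derivation of the optimal viewpoints

### A. Noise symmetric about the optical axis

In this subsection and the next, assume
$$\Sigma_R=\mathrm{diag}(\sigma_\perp^2,\sigma_\perp^2,\sigma_\parallel^2),\qquad \Sigma_t=\mathrm{diag}(\tau_\perp^2,\tau_\perp^2,\tau_\parallel^2).$$
Then (3) is unchanged when $g$ acts on both the viewpoint and the variables.

For $\ell\ge3$, let $G_\ell$ be the group of order $4\ell$ generated by $Z(2\pi/\ell)$, $\mathrm{diag}(1,-1,1)$ and $\mathrm{diag}(1,1,-1)$. Let $\bar\mu$ be the average of a design $\mu$ over $G_\ell$. Concavity of $J$ and the three properties of a criterion give
$$\Phi(J(\bar\mu))\le\Phi(J(\mu)). \tag{5}$$

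We now compute $J(\bar\mu)$. For any $3\times3$ matrix $M$,
$$\operatorname*{avg}_{g}\,gMg^\top=\mathrm{diag}\Big(\tfrac{M_{11}+M_{22}}2,\tfrac{M_{11}+M_{22}}2,M_{33}\Big),\qquad \operatorname*{avg}_{g}\,\det(g)\,gMg^\top=0 .$$
Indeed, averaging over the rotations leaves a block-diagonal matrix whose upper block commutes with plane rotations. The first reflection removes its antisymmetric part. The second reflection fixes it and has determinant $-1$.

Hence all terms of (3) that couple $(\omega,\eta)$ with $(v,u)$ disappear. The others depend on five numbers:
$$w=\mathbb E\cos\theta,\qquad s=\mathbb E\cos^2\theta,\qquad m=\mathbb E\,\tfrac{R_{11}+R_{22}}2=\mathbb E\,\tfrac{(1+\cos\theta)\cos\psi}2,$$
$$L_\perp=\mathbb E\Big[\frac{\delta_3^2}{\tau_\perp^2}+\frac{\delta_1^2+\delta_2^2}{2\tau_\parallel^2}\Big],\qquad L_\parallel=\mathbb E\,\frac{\delta_1^2+\delta_2^2}{\tau_\perp^2}.$$
Under $\bar\mu$:

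- $R$ has mean $\mathrm{diag}(m,m,w)$;
- $|\omega\times\delta|^2_{\Sigma_t^{-1}}$ has mean $L_\perp(\omega_1^2+\omega_2^2)+L_\parallel\omega_3^2$;
- $R^\top\mathrm{diag}(1,1,\rho)R$ has a diagonal mean, with last entry $1-s+\rho s$ and other entries $\frac12(1+s+\rho(1-s))$.

Minimizing over $\eta$ and $u$, one coordinate at a time, gives
$$J(\bar\mu)=\mathrm{diag}\big(f_\perp^\sigma+L_\perp,\ f_\perp^\sigma+L_\perp,\ f_\parallel^\sigma+L_\parallel,\ f_\perp^\tau,\ f_\perp^\tau,\ f_\parallel^\tau\big). \tag{6}$$
Here, with $\rho=\sigma_\perp^2/\sigma_\parallel^2$,
$$f_\perp^\sigma=\frac1{\sigma_\perp^2}\Big(1-\frac{2m^2}{1+s+\rho(1-s)}\Big),\qquad f_\parallel^\sigma=\frac1{\sigma_\parallel^2}\Big(1-\frac{\rho w^2}{1-s+\rho s}\Big), \tag{7}$$
and $f^\tau_\perp,f^\tau_\parallel$ are defined in the same way from $\tau_\perp,\tau_\parallel$.

Put $\gamma_0=\min(\gamma,\pi/2)$. A *ring of tilt $\theta$* consists of the $4\ell$ images under $G_\ell$, counted with multiplicity, of one viewpoint with tilt $\theta$, roll $\gamma_0$ and $\delta=(r,0,h)$. Let $\mu_\lambda$ give weight $\lambda$ to a ring of tilt $0$ and weight $1-\lambda$ to a ring of tilt $\alpha$. Its information is (6)–(7) with
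$$w=c+\lambda(1-c),\qquad s=(1+c)w-c,\qquad m=\tfrac12(1+w)\cos\gamma_0, \tag{8}$$
and with $L_\perp=h^2/\tau_\perp^2+r^2/(2\tau_\parallel^2)$ and $L_\parallel=r^2/\tau_\perp^2$.

**Theorem 1.** *Assume the constraints (2) and the symmetric noise above.*

*(a) For every design $\mu$, there is $\lambda\in[0,1]$ such that $\Phi(J(\mu_\lambda))\le\Phi(J(\mu))$ for all criteria and all values of the four variances.*

*(b) The single ring $\mu_0$ is optimal for every criterion if and only if*
$$\max\Big(\frac{\sigma_\perp^2}{\sigma_\parallel^2},\frac{\tau_\perp^2}{\tau_\parallel^2}\Big)\le\rho^*:=1+\frac2{c(1-c)} . \tag{9}$$

*(c) If one of these ratios, $\rho$, exceeds $\rho^*$, the corresponding variance of $\omega_3$ or $v_3$ is minimized by $\mu_\lambda$ with*
$$\lambda=\frac{c(1-c)-2/(\rho-1)}{1-c^2}.$$

*Proof.* (a) By (5), it suffices to find $\lambda$ with $J(\bar\mu)\preceq J(\mu_\lambda)$.

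The constraints imply $|m|\ge\frac12(1+w)\cos\gamma_0$, and they bound $L_\perp,L_\parallel$ by their values for a ring. Substituting these extreme values can only increase (6). After this substitution, $f_\perp$ and $f_\parallel$ are nonincreasing functions of, respectively,
$$U=\frac{(1+w)^2}{1+\rho+(1-\rho)s},\qquad V=\frac{w^2}{1+(\rho-1)s}.$$

Since $c\le\cos\theta\le1$, we have $w^2\le s\le(1+c)w-c\le w$. Replace $(w,s)$ by $(tw,t^2s)$ with $0<t\le1$. Then $V$ is increasing in $t$. So is $U$, whose derivative has the sign of $w(1+\rho)-(1-\rho)st>0$.

The function $(1+c)tw-c-t^2s$ is negative at $t=0$ and nonnegative at $t=1$, so it vanishes at some $t\in(0,1]$. The resulting pair satisfies $w'^2\le s'=(1+c)w'-c$, which forces $c\le w'\le1$. It is therefore of the form (8). Neither $U$ nor $V$ has increased, and the choice of $t$ did not involve the noise.

(b), (c) It remains to vary $w\in[c,1]$ along the line $s=(1+c)w-c$. There, $dU/dw$ has the sign of
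$$2(1+\rho)+(1-\rho)\big[(1+c)w-1-3c\big].$$
The bracket lies in $[-2,0]$, so this is positive. Thus $\lambda=0$ always maximizes $f_\perp$.

Next, $dV/dw$ has the sign of
$$2-(\rho-1)\big[2c-(1+c)w\big].$$
As $w$ goes from $c$ to $1$, the bracket decreases from $c(1-c)$ to $c-1$.

If $0<\rho\le\rho^*$, the expression is nonnegative throughout, so $\lambda=0$ also maximizes $f_\parallel$. Under (9), we thus have $J(\mu_0)\succeq J(\mu_\lambda)$ for all $\lambda$.

If $\rho>\rho^*$, the expression changes sign once, from negative to positive, at the value of $\lambda$ in (c). The variances of $\omega_3$ and $v_3$ are criteria, so (c) and the necessity of (9) follow. ∎

Note that $\rho^*\ge9$ for every $\alpha$. The ring $\mu_0$ is a list of exactly $k$ viewpoints for $k=12,16,20,\dots$. For any $\lambda$ and $k>24$, rounding up to whole 12-point rings gives total information at least $(k-24)J(\mu_\lambda)$ with at most $k$ viewpoints.

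For a centered pattern and $\gamma\ge\pi/2$, the covariance of $\mu_0$ is
$$\frac1k\,\mathrm{diag}\big(\sigma_\perp^2,\ \sigma_\perp^2,\ \sigma_\parallel^2+\sigma_\perp^2\cot^2\alpha,\ \tau_\perp^2,\ \tau_\perp^2,\ \tau_\parallel^2+\tau_\perp^2\cot^2\alpha\big). \tag{10}$$
Four of the six coordinates are then as accurate as if $Y$ were known.

### B. Any number of viewpoints

Define the *$k$-star* by
$$R_j=Z(\phi_j)\,P(\alpha)\,Z(-2\phi_j),\qquad \delta_j=rZ(\phi_j)e_1,\qquad \phi_j=2\pi j/k, \tag{11}$$
for $j=0,\dots,k-1$. Let $C_0$ be its first viewpoint, and let $Z$ act on both halves of $x$ and of $y$. Then
$$q_{C_j}(x,y)=q_{C_0}\big(Z(-\phi_j)x,\ Z(-2\phi_j)y\big). \tag{12}$$
Write $y=y_\parallel+y_\perp$, with $y_\parallel=(\eta_3e_3,u_3e_3)$.

**Lemma 1.** *For $k\ge4$ and any nonnegative quadratic forms satisfying (12), the star has*
$$x^\top Jx=\min_{y_\parallel}\frac1{2\pi}\int_0^{2\pi}q_{C_0}\big(Z(-\phi)x,\,y_\parallel\big)\,d\phi .$$

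*Proof.* The terms of (12) that are linear in $y_\perp$ have frequencies $\pm1,\pm2,\pm3$ in $\phi_j$, so they average to zero. The part that is quadratic in $y_\perp$ is nonnegative. Hence the minimum is attained with $y_\perp=0$. The remaining terms have frequencies at most $2$, so their average over $j$ equals their average over the circle. ∎

**Theorem 2.** *Assume symmetric noise, free roll and $h=0$.*

*(a) For every $k\ge4$, the $k$-star has information $J(\mu_0)$. Under (9), it is therefore optimal for every criterion.*

*(b) Suppose moreover that both noises are isotropic, $r=0$ and $c\ge1/3$. Among lists of three viewpoints, the 3-star minimizes the trace, determinant and largest eigenvalue of the rotation covariance and of the translation covariance. No list of three viewpoints attains $J(\mu_0)$.*

*Proof.* (a) Apply Lemma 1. Over the circle, $n$ has mean $ce_3$ and $\delta$ has mean zero. The vector $\delta\times\Sigma_t^{-1}n$ is orthogonal to $e_3$ and turns with $\phi$, so it has mean zero too. Hence $\omega$ is coupled with neither $v$ nor $u_3$. The remaining terms are those leading to (6), with $m=0$, $w=c$ and $s=c^2$.

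(b) Each block of $J$ is now a fixed multiple of $I-\bar R\bar R^\top$, where $\bar R$ is the mean rotation matrix. Let $d_1\ge d_2\ge d_3$ be the singular values of $\bar R$. Then $d_1\ge\bar R_{33}\ge c$.

Three unit quaternions have a common orthogonal unit quaternion. Its rotation $Q$ satisfies $\mathrm{tr}(Q^\top R_j)=-1$ for all three $j$. Hence $d_1+d_2+d_3\ge1$, and consequently $d_1+d_2\ge(1+c)/2$.

Thus $(d_1,d_2,d_3)$ weakly majorizes $(c,\frac{1-c}2,\frac{1-c}2)$. The latter triple minimizes $d_1$, and also $\sum_iF(d_i)$ for every increasing convex $F$ [16]. Take $F(d)=1/(1-d^2)$ and $F(d)=-\log(1-d^2)$.

Finally, the upper block of $P(\alpha)$ is $\frac{1+c}2I-\frac{1-c}2\mathrm{diag}(1,-1)$. In (11), these two parts turn with frequencies $-1$ and $3$. So $\bar R$ has singular values $(c,\frac{1-c}2,\frac{1-c}2)$ for the 3-star, and $(c,0,0)$ for $k\ge4$. Three viewpoints cannot give the latter, since $c<1$. ∎

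### C. Arbitrary covariances and visibility regions

Now let the pattern be centered, and call $R$ admissible when $Re_3\in N$. Here $N$ is any compact set of at least two unit vectors.

Let the pose noise have any fixed $6\times6$ covariance $\Sigma\succ0$. This includes robot noise with a fixed covariance in the hand frame, since that frame is rigidly attached to the camera. With $K=\Sigma^{-1}$, the form (3) becomes $|x+(R\eta,Ru)|_K^2$.

Let $D=\mathrm{diag}(n,n)$, a $6\times2$ matrix, and $\bar D=\mathbb ED$. Call a design *paired* if it is invariant under $R\mapsto RZ(\pi)$.

**Theorem 3.** *(a) For every design $\mu$, there is a paired design $\mu'$ with at most seven distinct normals such that $J(\mu')\succeq J(\mu)$. A paired design whose normals are not all equal has*
$$J^{-1}=\Sigma+\bar D\,\big(\mathbb E\,(D-\bar D)^\top K(D-\bar D)\big)^{-1}\bar D^\top .$$

*(b) Suppose $\Sigma=\mathrm{diag}(\Sigma_R,\Sigma_t)$. Let $\Sigma_0$ be either block, and $J_0$ the corresponding block of $J$. Then*
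$$\min_\mu\det J_0^{-1}=\frac{\det\Sigma_0}{\sin^2\beta},\qquad \sin\beta:=\inf_{\zeta\ne0}\ \max_{n\in N}\frac{|n-\zeta|_{\Sigma_0^{-1}}}{|\zeta|_{\Sigma_0^{-1}}}.$$
*The minimum is attained by a paired design with at most four normals.*

Geometrically, after whitening the noise, $\beta$ is the smallest half-angle under which a ball containing $N$ is seen from the origin.

*Proof.* (a) Restricting the minimum in (4) to $y=y_\parallel$ gives
$$J\preceq K-K\bar D\,(\mathbb E\,D^\top KD)^{-1}\bar D^\top K . \tag{13}$$
For a paired design, the averaged form is convex and even in $y_\perp$, so equality holds.

The right-hand side depends on six averages: three in $\mathbb En$ and three in $\mathbb ED^\top KD$. By Carathéodory's theorem, seven normals reproduce them. Woodbury's identity gives the inverse.

(b) Use the inner product defined by $\Sigma_0^{-1}$, and put
$$F(z,n)=1-2\langle z,n\rangle+|z|^2|n|^2 .$$
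Taking determinants in one block of (13) gives
$$\det\Sigma_0\,\det J_0\ \le\ 1-\frac{|\mathbb En|^2}{\mathbb E|n|^2}\ =\ \min_z\mathbb E\,F(z,n)\ \le\ \min_z\max_{n\in N}F(z,n).$$
The first inequality is an equality for paired designs. The substitution $\zeta=z/|z|^2$ shows that the last quantity is $\sin^2\beta$.

Let $z^*$ minimize the convex coercive function $\max_nF(\cdot,n)$. Then $0$ is a convex combination of gradients $\nabla_zF(z^*,n)$ at normals attaining the maximum, and four such normals suffice. With these weights, $z^*$ also minimizes $\mathbb EF(\cdot,n)$. Thus the second inequality is an equality too. ∎

### D. The best guarantee, without linearization

We now drop the Gaussian model and the first-order approximation. Write $T_i=(H_i,o_i)$, and let $R_X$ and $(R_Y,t_Y)$ be the rotation of $X$ and the components of $Y$. Together with $R_X$, the point $z=Xp_0$ determines $X$.

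Let $a$ be a known unit vector in the hand frame, the nominal optical axis. An orientation $H$ is admissible if $Ha\in N$. Here $N$ is a compact connected set of directions in the base frame, whose smallest enclosing cap has radius $\alpha\in(0,\pi/2)$. Rotation about $a$ is free.

The user chooses $H_i$. The robot then translates until the camera reports the pattern at $p_0$. The data are the hand position $o_i$ and the reported orientation $\tilde R_i$. We assume only that
$$\angle\big(\tilde R_i,\ R_X^\top H_i^\top R_Y\big)\le\varepsilon,\qquad |H_iz+o_i-t_Y|\le\varepsilon_t , \tag{14}$$
where $\angle$ is the angle of the relative rotation. Within these bounds, the errors may be systematic or adversarial.

A *procedure* chooses finitely many admissible orientations, each as a function of the earlier data, and then outputs estimates $\hat R_X$ and $\hat z$.

**Theorem 4.** *Let $0<\varepsilon<\alpha$, and put*
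$$\varphi^*=\arcsin\frac{\sin\varepsilon}{\sin\alpha},\qquad d^*=\frac{\varepsilon_t}{\sin\alpha}.$$

*(a) For every procedure, there are $X$, $Y$ and data satisfying (14) for which $\angle(\hat R_X,R_X)\ge\varphi^*$ and $|\hat z-z|\ge d^*$.*

*(b) There is a nonadaptive procedure with $\angle(\hat R_X,R_X)\le\varphi^*$ and $|\hat z-z|\le d^*$ for all $X$, $Y$ and data satisfying (14).*

*(c) If $N$ is a cap, the orientations of the $k$-star suffice in (b) whenever $k\ge3$ and*
$$\sin\varepsilon<\cos^2\tfrac\alpha2\,\cos\tfrac\pi k+\sin^2\tfrac\alpha2\,\cos\tfrac{3\pi}k . \tag{15}$$
*This holds for all large $k$, and for every $k\ge4$ if $\sin\varepsilon<c/\sqrt2$.*

We first describe the estimator. Fix weights $\nu_i\ge0$ summing to one. Represent $H_i$ and $\tilde R_i$ by unit quaternions $\mathbf h_i$ and $\mathbf r_i$. Choose their signs so that consecutive terms of each sequence have positive inner product.

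Let $\hat R_X$ be the rotation given by a leading right singular vector $\hat{\mathbf x}$ of the linear map
$$M\mathbf x=\sum_i\nu_i\,\mathbf h_i\,\mathbf x\,\mathbf r_i\qquad(\mathbf x\in\mathbb R^4).$$
Let $(\hat z,\hat t_Y)$ minimize $\sum_i\nu_i|H_iz+o_i-t_Y|^2$.

**Lemma 2.** *Let $0<\varepsilon<\alpha$. Suppose that $\bar H=\sum_i\nu_iH_i$ has operator norm at most $c$, and that $\angle(H_i,H_{i+1})<\pi-2\varepsilon$ for all $i$. Then, under (14), this estimator has errors at most $\varphi^*$ and $d^*$.*

*Proof.* **Signs.** Let $\mathbf x,\mathbf y$ represent $R_X,R_Y$. The exact quaternions $\bar{\mathbf x}\bar{\mathbf h}_i\mathbf y$ have the same mutual angles in $\mathbb R^4$ as the $\mathbf h_i$. Consecutive ones are thus less than $\pi/2-\varepsilon$ apart.

Each $\tilde R_i$ has a quaternion within angle $\varepsilon/2$ of the exact one, and consecutive such quaternions have positive inner product. They therefore equal the $\mathbf r_i$ up to a common sign, which we absorb into $\mathbf y$. For all $\mathbf x',\mathbf y'$,
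$$\langle M\mathbf x',\mathbf y'\rangle=\sum_i\nu_i\langle\mathbf r_i,\ \bar{\mathbf x}'\bar{\mathbf h}_i\mathbf y'\rangle . \tag{16}$$
Hence $|M\mathbf x|\ge\cos(\varepsilon/2)$.

**Reflection about the estimate.** Choose the sign of $\hat{\mathbf x}$ and a unit vector $\mathbf e\perp\hat{\mathbf x}$ so that $\mathbf x=\mathbf x(t_0)$ with $t_0\in[0,\pi/2]$, where
$$\mathbf x(t)=\cos t\ \hat{\mathbf x}+\sin t\ \mathbf e .$$
The rotation error is $2t_0$. Since $\hat{\mathbf x}$ is a leading eigenvector of $M^\top M$,
$$|M\mathbf x(t)|^2=\cos^2t\,|M\hat{\mathbf x}|^2+\sin^2t\,|M\mathbf e|^2$$
is even in $t$ and nonincreasing on $[0,\pi/2]$.

Fix $t\in[0,t_0]$ and put $\mathbf x_\pm=\mathbf x(\pm t)$. There are then unit quaternions $\mathbf y_\pm$ with $\langle M\mathbf x_\pm,\mathbf y_\pm\rangle\ge\cos(\varepsilon/2)$.

**Comparison of the two fits.** By (16), the two unit vectors $(\sqrt{\nu_i}\,\bar{\mathbf x}_\pm\bar{\mathbf h}_i\mathbf y_\pm)_i$ of $\mathbb R^{4k}$ are each within angle $\varepsilon/2$ of $(\sqrt{\nu_i}\,\mathbf r_i)_i$. So they are within angle $\varepsilon$ of each other.

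Put $\mathbf u=\mathbf x_-\bar{\mathbf x}_+=(u_0,\vec u)$ and $\mathbf v=\mathbf y_-\bar{\mathbf y}_+=(v_0,\vec v)$. Then $u_0=\cos2t$, and
$$\cos\varepsilon\le\sum_i\nu_i\langle\mathbf h_i\mathbf u\bar{\mathbf h}_i,\mathbf v\rangle=u_0v_0+\langle\bar H\vec u,\vec v\rangle\le\sqrt{\cos^22t+c^2\sin^22t}.$$
This says that $\sin2t\le\sin\varepsilon/\sin\alpha<1$. It holds for every $t\in[0,t_0]$, so $2t_0<\pi/2$ and $2t_0\le\varphi^*$.

**Translation.** Let $\Delta z,\Delta t$ be the estimation errors. Least squares projects the residuals orthogonally, so
$$\varepsilon_t^2\ \ge\ \sum_i\nu_i|H_i\Delta z-\Delta t|^2\ \ge\ |\Delta z|^2-|\bar H\Delta z|^2\ \ge\ \sin^2\alpha\,|\Delta z|^2 .$$
∎

*Proof of Theorem 4.* Let $c'b$, with $|b|=1$, be the point of the convex hull of $N$ nearest to the origin. Then $\langle n,b\rangle\ge c'$ on $N$. Conversely, if $\langle n,b''\rangle\ge c''$ on $N$ for a unit vector $b''$, then $c''\le\langle c'b,b''\rangle\le c'$. Hence $c'=c$, and $b$ is the center of the smallest cap.

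(a) Choose $\chi\in(0,\pi/2)$ with $\tan\chi=c\tan\varphi^*$. Fix rotations $Q,Q'$ and consider the two hypotheses
$$R_X=\mathrm{Rot}(a,\pm\varphi^*)\,Q,\qquad R_Y=\mathrm{Rot}(b,\pm\chi)\,Q'.$$
The distance $\angle$ is bi-invariant. So, at an admissible $H$, the two predicted orientations are as far apart as $\mathrm{Rot}(Ha,2\varphi^*)$ and $\mathrm{Rot}(b,2\chi)$. The quaternions of these rotations have inner product
$$\cos\varphi^*\cos\chi+\langle Ha,b\rangle\sin\varphi^*\sin\chi\ \ge\ \sqrt{\cos^2\varphi^*+c^2\sin^2\varphi^*}=\cos\varepsilon .$$
The predictions are thus at most $2\varepsilon$ apart. Let the camera report their midpoint, which satisfies (14) under both hypotheses.

For the translation, consider $(z,t_Y)=(z_0\pm d^*a,\ t_Y^0\pm d^*cb)$, and let the hand stop at $o=t_Y^0-Hz_0$. Both hypotheses satisfy (14), since
$$|Ha-cb|^2=1+c^2-2c\langle Ha,b\rangle\le\sin^2\alpha .$$

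Whatever the procedure does, its data are consistent with all four combinations of hypotheses. The two values of $R_X$ are $2\varphi^*$ apart, and the two values of $z$ are $2d^*$ apart. The triangle inequality gives (a).

(b) The point $cb$ lies in a planar face of the convex hull, so it is a convex combination of at most three points of $N$. For each of them, $n$, choose $H$ with $Ha=n$. Split its weight equally between $H$ and $H\,\mathrm{Rot}(a,\pi)$, whose mean is $na^\top$. Then $\bar H=c\,ba^\top$ has norm $c$.

The set of admissible orientations is connected. We can therefore insert finitely many of them, with weight zero, so that consecutive angles are below $\pi-2\varepsilon$. Lemma 2 applies.

(c) Take $H_j=Q'R_j^\top Q^\top$ with equal weights, where $Qe_3=a$, $Q'e_3=b$, and $R_j$ is given by (11). These orientations are admissible.

With quaternion units $\mathbf j,\mathbf k$, the quaternion of $R_j$ is
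$$\cos\tfrac\alpha2\ e^{-\mathbf k\phi_j/2}+\sin\tfrac\alpha2\ e^{3\mathbf k\phi_j/2}\,\mathbf j .$$
Consecutive ones have inner product equal to the right-hand side of (15), so (15) gives the angle condition of Lemma 2. This inner product increases with $k$ and tends to $1$. It equals $(3c-1)/4$ at $k=3$ and $c/\sqrt2$ at $k=4$.

The singular values found in the proof of Theorem 2 give $\|\bar H\|=c$. For $k=3$, this uses $c>1/3$, which (15) implies. ∎

## IV. Examples

The following numbers are evaluations of the formulas above with $\alpha=30^\circ$ and a centered pattern. They are not experimental data.

### A. Distribution of the viewpoints

For isotropic noise of variance $\sigma^2$, (7) gives the variances below, in units of $\sigma^2/k$. All four designs are symmetric about the optical axis.

| Design | Each transverse axis | Optical axis | Trace |
|---|---|---|---|
| Normals uniform in the cone, no roll | 15.18 | 7.72 | 38.1 |
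| Maximal tilt, no roll | 7.72 | 4 | 19.4 |
| Maximal tilt, roll $\pm30^\circ$ | 2.88 | 4 | 9.8 |
| Star, $k\ge4$ | 1 | 4 | 6 |

Spreading the views evenly over the cone without rolling requires over six times as many viewpoints as the star for the same trace.

Here $\rho^*\approx18.2$. If $\sigma_\perp^2/\sigma_\parallel^2=100$, Theorem 1(c) makes about 38% of the views frontal. This lowers the variance of $\omega_3$ from $3.01\,\sigma_\perp^2/k$ to $1.46\,\sigma_\perp^2/k$.

### B. Number of viewpoints

With isotropic noise and free roll, (10) shows that $k\ge4$ viewpoints can give a first-order root-mean-square rotation error of at most $e$ if and only if
$$k\ \ge\ \frac{\sigma^2}{e^2}\Big(2+\frac1{\sin^2\alpha}\Big).$$
For $\sigma=0.2^\circ$ and the value $e=0.05^\circ$ discussed in [1], this is $k\ge96$.

Bounded errors behave differently. By Theorem 4, an error of at most $0.05^\circ$ can be guaranteed if and only if $\sin\varepsilon\le\frac12\sin0.05^\circ$, that is, if $\varepsilon$ is at most about $0.025^\circ$. Three viewpoints then suffice. For larger $\varepsilon$, no number of viewpoints does.

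## V. Conclusion

We have determined the viewpoints that minimize the first-order covariance of $X$ for viewpoint-independent noise symmetric about the optical axis. For bounded errors, a centered pattern and free roll, we have found the exact best guarantee. When the visible region is a cone, the same star solves both problems under the conditions of Theorems 2 and 4. It also provides a benchmark for numerical view planners.

The results have limits. Arbitrary covariances are treated only for a centered pattern with free roll, and there the optimal weights need not be multiples of $1/k$. Viewpoint-dependent noise is treated only for the camera of Appendix B. A full perspective camera, and the exact guarantee when the pattern may move in the image, remain open.

## Appendix A. Adaptive selection under random noise

Consider the linearized Gaussian model of Section II-B, and let $W\succeq0$. Suppose that $k$ viewpoints are chosen one at a time from the earlier data. Then every estimator satisfies
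$$\sup_{x,y}\ \mathrm E\,|\hat x-x|_W^2\ \ge\ \frac1k\min_\mu\mathrm{tr}\big(WJ(\mu)^{-1}\big).$$
In this model, next-best-view strategies therefore cannot beat the optimal designs above.

To prove this, give $(x,y)$ the prior $\mathcal N(0,tI)$, and let $S(\mu)$ be the matrix of $\mathbb Eq_C$. The selection rule contributes no parameter-dependent factor to the likelihood. Hence the posterior covariance is $(I/t+kS(\hat\mu))^{-1}$, where $\hat\mu$ is the realized design. The Bayes risk is thus at least
$$\min_\mu\ \mathrm{tr}\Big(W\big[(I/t+kS(\mu))^{-1}\big]_{xx}\Big).$$
The function being minimized is continuous on the compact set of matrices $S(\mu)$. As $t\to\infty$, it increases to $\mathrm{tr}(WJ(\mu)^{-1})/k$. By compactness, its minimum converges to the minimum of the limit. ∎

## Appendix B. A scaled orthographic camera

Let the pattern be centered at $p_0=de_3$, with free roll. Suppose that its points $\xi\in\mathbb R^2$ satisfy $\sum\xi=0$ and $\sum\xi\xi^\top=SI$. The camera observes the first two coordinates of $(p+R(\xi,0))/p_3$, with independent Gaussian noise of variance $\sigma^2$.

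We show that, *for $\alpha\le80^\circ$, the first-order variances of $\omega_1,\omega_2,\omega_3$ are at least*
$$\frac{\sigma^2d^2}{kS}\Big(\frac1{\sin^2\alpha},\ \frac1{\sin^2\alpha},\ \frac{1+\cos^2\alpha}{\sin^4\alpha}\Big),$$
*and every $k$-star with $k\ge4$ attains all three bounds.*

Let $\flat$ denote the upper-left $2\times2$ block. Differentiating the image coordinates gives, in place of (3),
$$\frac S{\sigma^2d^2}\,\big\|([\omega+R\eta]R)^\flat-d^{-1}(v+Ru)_3\,R^\flat\big\|_F^2$$
plus a term involving only $v+Ru$.

Set $v=u=0$. For $\eta=0$ and $\omega\perp e_3$, the squared norm is $|\omega|^2\sin^2\theta\le|\omega|^2\sin^2\alpha$. For $\omega$ and $\eta$ along $e_3$, it is
$$(\omega_3+\eta_3\cos\theta)^2+(\eta_3+\omega_3\cos\theta)^2 .$$
At tilt $\alpha$, this is minimized by $\eta_3=-2c\,\omega_3/(1+c^2)$. Keep this value of $\eta_3$ at all tilts. The expression is convex in $\cos\theta$, with values
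$$\omega_3^2\,\frac{\sin^4\alpha}{1+c^2}\ \text{ at }\theta=\alpha,\qquad \omega_3^2\,\frac{2(1-c)^4}{(1+c^2)^2}\ \text{ at }\theta=0 .$$
The first value is the larger, because $c\ge\cos80^\circ>3-2\sqrt2$ gives $2(1-c)^2\le(1+c)^2$. We have thus bounded the three diagonal entries $J_{ii}$ for every design. The lower bounds follow from $(J^{-1})_{ii}\ge1/J_{ii}$.

For the star, (12) holds and Lemma 1 applies. Averaging over the circle separates $\omega_1,\omega_2$ from all other variables. The pair $(\omega_3,\eta_3)$ is not coupled with $(v_3,u_3)$, because these two rotations leave $\|R^\flat\|_F^2=1+\cos^2\theta$ unchanged. The choices above are therefore the minimizers in (4), and all three bounds are attained. ∎
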